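\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\title{Per-Transmission Power Adaptation with Feedback: The Second-Order Rate Against Strictly Causal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\vr{\mathbf}
\def\Pr{\mathrm{Pr}}
\def\half{\tfrac{1}{2}}
\def\tO{\tilde O}
\def\tE{\tilde E}
\def\tP{\tilde{\mathbb P}}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We study fixed rate communication, with perfect feedback and unlimited common randomness, over a real additive channel whose noise may depend arbitrarily on past inputs and outputs. In every transmission, the input energy may exceed $\rho$ times the noise energy by at most one unit. The error probability must be at most $\epsilon\le 1/2$ for noise of energy at most $\Gamma$. We determine the optimal back-off from the Gaussian capacity $\frac12\log(1+\rho)$, including its leading constant, when $\log(\Gamma/\epsilon)$ is sublinear in the block length $n$ and $\log(\Gamma/\sqrt n)$ grows faster than $\log\log n$. In particular, the power guarantee which Lomnitz and Feder obtained in expectation can be met in every transmission.
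\end{abstract}

\section{Introduction}
This paper concerns communication with perfect feedback over the channel
\begin{equation}
Y_i=X_i+S_i,\qquad i=1,\ldots,n,
\end{equation}
where neither the statistics of the noise nor its power $N=\frac1n\|\vr S\|^2$ are known. The rate $R$ is fixed, and the transmit power $P=\frac1n\|\vr X\|^2$ has to follow the noise. Lomnitz and Feder \cite{LF} added random signs to the Schalkwijk-Kailath scheme \cite{SK} and obtained reliable communication with $E[P]\le(e^{2R}-1)E[N]+\delta$, provided that $E[N]\le N^*$. They pointed out two weaknesses of this result: the power is controlled only in expectation, and some bound on the noise is needed.

We remove the first weakness and quantify the second. We require $\|\vr X\|^2\le\rho\|\vr S\|^2+1$ in every transmission. If the noise energy may be as large as $\Gamma$ and the error probability is $\epsilon$, then in the range stated in Theorem \ref{thm:main} the best scheme falls short of $\frac n2\log(1+\rho)$ nats by asymptotically
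\[
\bigl(\sqrt{1+2V}-1\bigr)\sqrt{n\log\frac{\Gamma}{\sqrt n}}+\sqrt{2nV\log\frac1\epsilon},
\]
where $V=\rho/(1+\rho)^2$. As in \cite{LF}, the noise may react to the past, and our converse uses this freedom.

The closest later work we know is by Houri, Merhav and Sabag \cite{HMS}. They achieve $\half\log(1+P/N)$ without common randomness, for fixed noise sequences with a known power bound $N$, and with the input power averaged over the messages. The schemes of \cite{LFind,LFgen} adapt the rate instead of the power. For Gaussian noise of known variance, a fixed per-transmission power limit and fixed $\epsilon<\half$, the back-off with feedback is of order $\sqrt n$ \cite{FT}. The same order appears in energy harvesting channels \cite{SS}, where the energy arrivals are i.i.d.\ and independent of the noise. In our problem the energy is, in effect, harvested from the adversary.

Our scheme combines several known ideas. Symmetric signs decorrelate the input from the noise, as in \cite{LF}. The receiver reruns the encoder under each hypothesis, as in \cite{HMS}, and wrong hypotheses are analyzed for each fixed output sequence, as in \cite{LFgen}. The transmitter spends roughly a fixed fraction of an energy reserve, as in \cite{SO}, and keeps the law of a hidden state nearly independent of the outputs, in the spirit of posterior matching \cite{SF}. The new parts are the control of this reserve, which yields the constant $\sqrt{1+2V}-1$, and a noise policy showing that the constant is optimal.

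\section{Statement of the main result}\label{sec:statement}
Logarithms are natural. A \emph{scheme} computes $X_i$ from the message $m$, the outputs $Y_1^{i-1}$ and the common randomness, and computes $\hat m$ from $\vr Y$ and the common randomness. A \emph{policy} computes $S_i$ from $X_1^{i-1}$, $Y_1^{i-1}$ and independent randomness of its own. Every fixed sequence is a policy.

Fix $\rho>0$. We require that
\begin{equation}\label{eq:power}
\|\vr X\|^2\le\rho\|\vr S\|^2+1
\end{equation}
for every message, every value of the common randomness and every $\vr S\in\mathbb R^n$. The constant $1$ only sets the unit of energy. Let $M^*(n,\epsilon,\Gamma)$ be the largest number of messages in such a scheme whose error probability is at most $\epsilon$, for every message and every policy satisfying $\|\vr S\|^2\le\Gamma$. Define
\begin{gather*}
a=\frac{\rho}{1+\rho},\qquad b=\frac1{1+\rho},\qquad C=\half\log(1+\rho),\\
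V=ab,\qquad \kappa=\sqrt{1+2V}-1 .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\epsilon\le\half$ and $\Gamma$ depend on $n$, and put $L=\log(\Gamma/\sqrt n)$ and $\ell=\log(1/\epsilon)$. If $L/\log\log n\to\infty$ and $L+\ell=o(n)$, then
\begin{multline}\label{eq:main}
\log M^*(n,\epsilon,\Gamma)\\
=nC-(1+o(1))\left(\kappa\sqrt{nL}+\sqrt{2nV\ell}\right).
\end{multline}
\end{theorem}

The first consequence is the theorem of \cite{LF} with the expectations removed from its power bound.

\begin{corollary}\label{cor:sure}
For any $R,\epsilon,\delta,N^*>0$ and all large $n$, there is a scheme with at least $e^{nR}$ messages which satisfies
\[
P\le(e^{2R}-1)N+\delta
\]
in every transmission, and whose error probability is less than $\epsilon$ for every message and every policy with $E[N]\le N^*$.
\end{corollary}

The second says exactly how far the bound on the noise can be relaxed under (\ref{eq:power}).

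\begin{corollary}\label{cor:range}
For fixed $\epsilon\le\half$ and $\Gamma_n\ge n$, we have $\frac1n\log M^*(n,\epsilon,\Gamma_n)\to C$ if and only if $\log\Gamma_n=o(n)$.
\end{corollary}

We will use two simple observations. A policy can be switched off just before its energy would exceed $\Gamma$, so the error requirement is equivalent to
\begin{equation}\label{eq:error}
\Pr\{\hat m\ne m,\ \|\vr S\|^2\le\Gamma\}\le\epsilon\quad\text{for all policies.}
\end{equation}
Also, the noise may vanish from time $t$ on, so (\ref{eq:power}) implies
\begin{equation}\label{eq:causal}
\sum_{i\le t}X_i^2\le\rho\sum_{i<t}S_i^2+1\quad\text{for all }t\le n .
\end{equation}

\section{Presentation and analysis of the scheme}\label{sec:direct}
\subsection{The feedback transmission scheme}
The scheme has two stages of the same form. A stage has parameters $\rho$, $\tau\in(0,\frac14]$, $\theta$ and $\mu>0$. Put
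\begin{gather*}
K=\log\theta,\qquad w=\sqrt{\tau\theta},\qquad \beta=\mu\theta,\\
c=\kappa/(1-\tau),\qquad u=\kappa/a+a-b .
\end{gather*}
Statements about a stage hold for fixed $\tau$ and all large $\theta$, uniformly for bounded $\beta$ and for $\rho$ in a compact subset of $(0,\infty)$. The notation $\tO$ hides a power of $K$. We write $\varphi$ and $\varphi_a$ for the densities of $\mathcal N(0,1)$ and $\mathcal N(0,a)$. For a normalized input $x$ and noise $s$, let
\begin{gather*}
\xi=\half(x^2/a-1),\qquad \nu=\half(s^2/b-1),\\
\zeta=\half\bigl((x+s)^2-1\bigr),\qquad \lambda=c\zeta,\\
\Delta=\half(\rho s^2-x^2)=a(\nu-\xi),\qquad D=\lambda-\Delta .
\end{gather*}

The state of a stage is a pair $(\sigma,h)$ with $\sigma>0$ and $|h|\le K$. Its \emph{reserve} and its \emph{potential} are
\[
B=2\sigma^2(\theta+wh),\qquad U=\theta\log\sigma^2+wh .
\]
A \emph{transfer} of size $\omega$ is the following map, which preserves $B$:
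\[
\sigma^2\leftarrow\sigma^2(1+\omega/\theta),\qquad
h\leftarrow\frac{h-\omega/w}{1+\omega/\theta}.
\]
Initially $\sigma^2=1/(4\theta)$, and $h$ is standard normal conditioned on $|h|\le K$. Each channel use consists of four steps.
\begin{enumerate}
\item Send $X=\sigma x$, where $x$ is drawn from the density $p(x|h)$ on $|x|\le\rho K/2$ which is proportional to
\begin{equation}\label{eq:kernel}
\varphi_a(x)\left(1+\frac{uh\xi}{w}+\frac{r(h,x)}{w^2}\right).
\end{equation}
\item Observe $Y$. Let $s$ be $Y/\sigma-x$ clipped to $[-K,K]$, and add $\Delta/w$ to $h$.
\item Make a transfer of size $\lambda$.
\item If now $|h|>K$, make a transfer of size $wK\,\mathrm{sign}(h)$.
\end{enumerate}
The polynomial $r$ is given in (\ref{eq:r}) below. It has bounded coefficients, is even in $x$, and has mean zero under $\varphi_a$ for every $h$. Hence (\ref{eq:kernel}) is even and positive on $|x|\le\rho K/2$, and its integral there is $1+O(w^{-3})$. Steps 2 and 3 change $h$ by $o(1)$, so step 4 restores $|h|\le K$.

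The \emph{score} of the stage after $t$ channel uses is
\begin{equation}\label{eq:score}
\Sigma_t=t(C-\gamma)+\sum_{i\le t}\left(x_is_i+\frac\mu2x_i^2s_i^2\right)-U_t+U_0,
\end{equation}
where
\[
\gamma=\frac{\kappa^2}{4(1-\tau)\theta}+\frac{\mu V}{2}+\theta^{-5/4}.
\]

The first stage uses $(\rho,\tau,\theta,\mu)$. The second uses $(\rho',\frac14,\theta',1/\theta')$, where $1+\rho'=(1+\rho)e^{2/\theta'}$, and its quantities are primed. The first stage ends at the first time $T$ at which
\[
B_T\ge B^*\equiv1+(\rho'-\rho)\Gamma,
\]
or at $T=n$ if there is no such time. The second stage starts from a fresh state and occupies the remaining $n-T$ uses. If the noise energy observed through the feedback ever exceeds $\Gamma$, the transmitter sends zeros from then on.

The common randomness supplies each message with its own independent uniform variables for making the draws. The receiver runs both stages on $\vr Y$ for every message, ignoring the rule about sending zeros. It outputs the message with the largest total score $\Sigma=\Sigma_T+\Sigma'_{n-T}$.

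\subsection{Power analysis}
Only step 2 changes the reserve. For the transmitted message it adds $\sigma^2(\rho s^2-x^2)\le\rho S^2-X^2$. Since $wK\le\theta/2$, we have $B_0\le1$ and $B\ge\theta\sigma^2>0$. Therefore, within a stage,
\begin{equation}\label{eq:reserve}
\sum_{i\le t}X_i^2+B_t\le\rho\sum_{i\le t}S_i^2+1 .
\end{equation}
Suppose that the noise energy is at most $\Gamma$. By (\ref{eq:reserve}), the second stage spends at most $B^*$ more than $\rho$ times its own noise energy. If that stage is used at all, the first stage has left at least $B^*$ unspent. So the total input energy is at most $\rho$ times the noise energy plus one.

For a general $\vr S$, let $t\le n$ be the last time with $\sum_{i<t}S_i^2\le\Gamma$. Nothing is sent after time $t$, and $X_1^t$ does not change if we replace $S_t,\ldots,S_n$ by zeros. Hence in every transmission
\begin{equation}\label{eq:strongpower}
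\|\vr X\|^2\le\rho\min\{\|\vr S\|^2,\Gamma\}+1 ,
\end{equation}
which implies (\ref{eq:power}).

The bounds $\sigma^2\le B/\theta$ and $2wK\le\theta$ also give
\begin{equation}\label{eq:U}
U_t-U_0\le\theta\log(4B_t)+\theta\le\theta\log(12B_t).
\end{equation}
One channel use adds at most $\sigma^2\rho K^2\le B$ to the reserve, so $B_T\le2B^*$. If $\|\vr S\|^2\le\Gamma$, then (\ref{eq:reserve}) gives $B'_{n-T}\le1+\rho'\Gamma$.

\subsection{Error analysis}
The rule about sending zeros has no effect on the event in (\ref{eq:error}), so we ignore it. Consider first the transmitted message. Here $s_i$ is determined by $S_i$ and the past, and given these, $x_i$ is symmetric. Since $\cosh z\le e^{z^2/2}$, the process
\[
\exp\Bigl(-\mu\sum_{i\le t}\bigl(x_is_i+\tfrac\mu2x_i^2s_i^2\bigr)\Bigr)
\]
is a supermartingale (cf.\ \cite{dlP}). By the maximal inequality, with probability at least $1-\epsilon/3$ the sum in (\ref{eq:score}) is at least $-\mu^{-1}\log(3/\epsilon)$ for all $t$. The same argument applies to the second stage. There $C'=C+1/\theta'$ and $\gamma'\le1/\theta'$, because $\kappa',V'\le\frac14$. Using (\ref{eq:U}), we conclude that
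\begin{equation}\label{eq:true}
\Pr\{\Sigma<\Sigma^*,\ \|\vr S\|^2\le\Gamma\}\le2\epsilon/3,
\end{equation}
where
\begin{multline}\label{eq:threshold}
\Sigma^*=nC-n\gamma-\theta\log(24B^*)-\mu^{-1}\log(3/\epsilon)\\
-\theta'\log\bigl(36(1+\rho'\Gamma)/\epsilon\bigr).
\end{multline}

Before treating the other messages we define $r$. Let $E_0$ denote expectation over independent $x\sim\mathcal N(0,a)$ and $s\sim\mathcal N(0,b)$, with $y=x+s$. This law is only a device for computing integrals. For a real parameter $g$, define
\begin{align*}
A&=u\xi-D+\tau\lambda,\\
J&=(g^2-1)\bigl(\half D^2-uD\xi-\tau\lambda\bigr)\\
&\quad+\tau g^2\lambda\bigl(A-\half\tau\lambda\bigr)+\half\tau\bigl(\lambda^2+\beta x^2s^2\bigr).
\end{align*}
Since $E_0[\xi|y]=a\zeta$ and $E_0[\nu|y]=b\zeta$,
\begin{equation}\label{eq:A}
E_0[A|y]=\bigl(ua-(1-\tau)c+a(b-a)\bigr)\zeta=0 .
\end{equation}
Each of $\xi,\nu,\zeta$ has mean $0$ and variance $\half$. Moreover $E_0[\xi\nu]=0$, $E_0[\xi\zeta]=a/2$ and $E_0[\nu\zeta]=b/2$. Using $2ab=\kappa^2+2\kappa$,
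\begin{align*}
4E_0&\bigl[\half D^2-uD\xi\bigr]\\
&=c^2+2a^2+2ac(a-b)-2ua(c+1)\\
&=c^2+2ab-2\kappa c-2\kappa=(c-\kappa)^2=\tau^2c^2 .
\end{align*}
By (\ref{eq:A}) we have $E_0[\lambda A]=0$. The terms of $E_0[J]$ containing $g^2$ therefore cancel, leaving
\begin{equation}\label{eq:J}
\frac{E_0[J]}{w^2}=\frac{(1-\tau)c^2}{4\theta}+\frac{\beta V}{2\theta}=\gamma-\theta^{-5/4}.
\end{equation}
Now $E_0[J|y]$ is an even polynomial in $y$ of degree at most four. In terms of the Hermite polynomials $H_2(y)=y^2-1$ and $H_4(y)=y^4-6y^2+3$, write it as $E_0[J]+j_2(g)H_2(y)+j_4(g)H_4(y)$, where $j_2,j_4$ are polynomials. We set
\begin{equation}\label{eq:r}
r(g,x)=-\frac{j_2(g)}{a}H_2\Bigl(\frac{x}{\sqrt a}\Bigr)-\frac{j_4(g)}{a^2}H_4\Bigl(\frac{x}{\sqrt a}\Bigr).
\end{equation}
As $E_0[H_j(x/\sqrt a)|y]=a^{j/2}H_j(y)$, this choice gives
\begin{equation}\label{eq:rJ}
E_0[r(g,x)+J\,|\,y]=E_0[J]\quad\text{for all }g,y .
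\end{equation}

\begin{lemma}\label{lem:wrong}
If a stage is run on any fixed output sequence, then $E[e^{\Sigma_t}]\le1$ for every $t$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the measure with density $\varphi$ on $[-K,K]$. Give one channel use the weight
\[
\exp\bigl(C+xs+\half\mu x^2s^2-U_{\rm new}+U_{\rm old}\bigr).
\]
We claim that for fixed $\sigma$ and $Y$, and $h$ distributed as $\Phi$, the weighted law of the new state is at most a product measure $\Lambda\times\Phi$, where $\Lambda$ is a measure on scales of mass at most $e^\gamma$. The initial law of $h$ is proportional to $\Phi$. So by induction the claim bounds the expected product of $t$ weights by $e^{t\gamma}$, which is the lemma.

Consider steps 1--3 first, and let $g$ be the value of $h$ after them. Given $x$, the quantities $s,\Delta,\lambda$ and the new scale are determined. We have $|g|\le K+1$ and
\begin{align*}
h&=g+\frac Dw+\frac{\tau\lambda g}{w^2},\\
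U_{\rm new}-U_{\rm old}&=\theta\log(1+\lambda/\theta)+w(g-h)\\
&=\Delta-\frac{\tau\lambda g}{w}-\frac{\tau\lambda^2}{2w^2}+\tO(w^{-4}).
\end{align*}
On its support, the weighted density of $(x,g)$ is $\psi(x)\varphi(g)F$, where
\[
\psi(x)=\varphi_a(x)e^{C+xs-\Delta}=\frac{e^{-(x-\rho s)^2/(2\rho)}}{\sqrt{2\pi V}}
\]
and $F$ is the product of four factors: $\partial h/\partial g$, $\varphi(h)/\varphi(g)$, $p(x|h)/\varphi_a(x)$, and the rest of the weight. Up to errors $\tO(w^{-3})$, these are respectively
\begin{align*}
&1+\frac{\tau\lambda}{w^2},\\
&1-\frac{gD}{w}+\frac{(g^2-1)D^2/2-\tau\lambda g^2}{w^2},\\
&1+\frac{ug\xi}{w}+\frac{uD\xi+r(g,x)}{w^2},\\
&1+\frac{\tau\lambda g}{w}+\frac{\tau^2\lambda^2g^2+\tau\lambda^2+\tau\beta x^2s^2}{2w^2}.
\end{align*}
Multiplying them gives
\begin{equation}\label{eq:F}
F=1+\frac{gA}{w}+\frac{r(g,x)+J}{w^2}+\tO(w^{-3}).
\end{equation}

Put $y=Y/\sigma$, and take the values of $x$ for which $s$ is not clipped. If there are any, then $y=O(K)$. All of them lead to the same new scale, since $\lambda$ then depends only on $y$. They lie in the interval $|x-ay|\le2K$, and for them $\psi$ is the density of $\mathcal N(ay,V)$, which is the law of $x$ given $y$ under $E_0$. The polynomial in (\ref{eq:F}), with $s=y-x$, is positive on that interval. To get an upper bound we may therefore extend its integral to the whole interval, and then to $\mathbb R$ at a cost of $O(w^{-3})$. By (\ref{eq:A}) and (\ref{eq:rJ}), these values of $x$ contribute a density of $g$ of at most
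\[
\varphi(g)\bigl(1+E_0[J]/w^2+\tO(w^{-3})\bigr).
\]

If $s$ is clipped, then $|x-\rho s|\ge\rho K/2$, and $F\le2$. The new scale depends only on $x$. So these values contribute at most the product of $\varphi(g)\,dg$ and a measure on scales of mass $O(Ke^{-\rho K^2/8})=O(w^{-3})$.

Finally, step 4 maps each of the two pieces $K<\pm g\le K+1$ affinely into $|h|\le2$, and multiplies the scale by a constant on each piece. It changes $U$ by
\[
\theta\log(1\pm wK/\theta)\mp wK+O(K)\ge-\tau K^2-O(K).
\]
On these pieces $\varphi(g)\le\varphi(K)$. Their weighted images thus have density at most $e^{-(1/2-\tau)K^2+O(K)}=O(w^{-3})$ with respect to $\Phi$, per unit mass of scales.

Altogether $\Lambda$ has mass at most $1+E_0[J]/w^2+\tO(w^{-3})$. By (\ref{eq:J}) this is at most $e^\gamma$.
\end{proof}

The randomness of a message which was not sent is independent of $\vr Y$. Summing over the $n$ possible values of its $T$ and applying Lemma \ref{lem:wrong} to both stages, we get $E[e^\Sigma|\vr Y]\le n$. Its score therefore reaches $\Sigma^*$ with probability at most $ne^{-\Sigma^*}$. Together with (\ref{eq:true}) and the union bound, this gives
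\begin{equation}\label{eq:direct}
\log M^*(n,\epsilon,\Gamma)\ge\Sigma^*-\log(3n/\epsilon).
\end{equation}

\subsection{Setting the parameters}
Fix $\tau$, and put $\Xi=L+\ell$, $L_\tau=L+\tau\Xi$ and $\ell_\tau=\ell+\tau\Xi$. Choose
\[
\theta=\frac\kappa2\sqrt{\frac n{L_\tau}},\qquad
\mu=\sqrt{\frac{2\ell_\tau}{nV}},\qquad
\theta'=\frac{\tau\sqrt{n\Xi}}{\log(\Gamma/\epsilon)} .
\]
Since $\log(\Gamma/\epsilon)=\Xi+\half\log n$, both $\theta$ and $\theta'$ tend to infinity, and $\beta=\mu\theta$ is bounded. Also
\[
B^*=1+O(\Gamma/\theta')=O\bigl(e^L(\Xi+\log n)\bigr).
\]
As $L/\log\log n\to\infty$, for large $n$ we have $\log(24B^*)\le L_\tau$ and $\log(3/\epsilon)\le\ell_\tau$. The last term subtracted in (\ref{eq:threshold}) is at most $2\tau\sqrt{n\Xi}$, while $n\theta^{-5/4}$ and $\log(3n/\epsilon)$ are $o(\sqrt{n\Xi})$. Hence (\ref{eq:direct}) gives, for large $n$,
\[
nC-\log M^*\le\frac{\kappa\sqrt{nL_\tau}}{1-\tau}+\sqrt{2nV\ell_\tau}+3\tau\sqrt{n\Xi}.
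\]
Letting $\tau\to0$ proves the lower bound on $M^*$ in Theorem \ref{thm:main}.

To prove Corollary \ref{cor:sure}, assume $\epsilon\le1$ and use the scheme with error probability $\epsilon/3$, $\Gamma=3nN^*/\epsilon$ and $\rho=e^{2R}-1+\delta\epsilon/(6N^*)$. Then $C>R$, so there are enough messages. Markov's inequality gives $\Pr\{\|\vr S\|^2>\Gamma\}\le\epsilon/3$, and (\ref{eq:strongpower}) gives $P\le(e^{2R}-1)N+\delta/2+1/n$.

\section{Presentation and analysis of the adversary}\label{sec:converse}
\subsection{The noise policy}
We keep only the notation of Section \ref{sec:statement}. Consider any scheme with $M$ messages satisfying (\ref{eq:power}) and (\ref{eq:error}), and let the message be uniform. Fix $\tau\in(0,\frac14]$. Let $\alpha\ge0$ be a sequence tending to zero, chosen in Section \ref{sec:convpar}, and put
\begin{gather*}
\eta=\sqrt{L/n},\qquad K=\log(1/\eta),\qquad \chi=\frac{1-\rho\alpha^2}{(1-\alpha)^2},\\
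d_0=2(1-2\tau)\sqrt{1+2V}\,\eta,\qquad d=\frac{d_0+a(\chi-1)}{\chi}.
\end{gather*}
For large $n$ we have $\chi\ge1$, and
\begin{equation}\label{eq:d}
d=(1+o(1))(d_0+2a\alpha).
\end{equation}
Again $\tO$ hides a power of $K$. Write $v=y^2-1+d$ and
\[
f(y)=1+\eta\bigl(v-\tau(y^2-K^2)^+\bigr),
\]
so that
\begin{equation}\label{eq:f}
0<1+\eta\bigl((1-\tau)y^2-1\bigr)\le f(y)\le1+\eta v .
\end{equation}
The policy draws $S_i\sim\mathcal N(0,b\sigma_i^2)$, where
\begin{equation}\label{eq:policy}
\sigma_1^2=\eta,\qquad \sigma_{i+1}^2=\sigma_i^2f(Y_i/\sigma_i).
\end{equation}
Apart from the correction for large outputs, this is a GARCH recursion \cite{Bol} driven by the channel output. Let $x_i,s_i,y_i$ denote $X_i,S_i,Y_i$ divided by $\sigma_i$.

Let $\mathbb P$ be the resulting law. We analyze an auxiliary law $\tP$, with expectation $\tE$, under which the recursion (\ref{eq:policy}) is kept but
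\[
s_i=\sqrt b\,z_i-\alpha\bar x_i,\qquad \bar x_i=x_i\mathbf 1\{|x_i|\le2K\},
\]
with independent standard normal $z_i$. We return to $\mathbb P$ at the end by a change of measure, as is usual for moderate deviations \cite{AW}.

\subsection{Power analysis}
We show that no scheme can drive the noise energy above $\Gamma$, except with vanishing probability. With $k=(1-2\tau)b$, define
\begin{align*}
G_t&=1+\sum_{i\le t}(\rho S_i^2-X_i^2)+\chi\sigma_{t+1}^2/\eta,\\
\Psi_t&=G_t^2+2k\sigma_{t+1}^4/\eta .
\end{align*}
By (\ref{eq:power}) and (\ref{eq:causal}), with $X_{n+1}=0$,
\begin{equation}\label{eq:G}
G_t\ge X_{t+1}^2+\sigma_{t+1}^2/\eta .
\end{equation}

\begin{lemma}\label{lem:growth}
For large $n$, the process $\Psi_t^{\tau/2}e^{-\tau(1-\tau)\eta^2t}$ is a supermartingale under $\tP$.
\end{lemma}

\begin{proof}
Condition on the message, the common randomness and $Y_1^{t-1}$, so that $x=x_t$ is fixed. Put $q=\sigma_t^2/G_{t-1}$. By (\ref{eq:G}), $q\le\eta$ and $qx^2\le1$. Let
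\[
A=\rho s^2-x^2+\chi v-\chi\tau(y^2-K^2)\mathbf 1\{|x|>2K\}.
\]
Then $0<G_t\le G_{t-1}(1+qA)$. With (\ref{eq:f}) this gives $\Psi_t/\Psi_{t-1}\le1+W$, where
\[
W=\frac{G_{t-1}^2}{\Psi_{t-1}}\Bigl(2qA+q^2\bigl(A^2+4kv+2k\eta v^2\bigr)\Bigr)
\]
and $G_{t-1}^2/\Psi_{t-1}=1-O(\eta)$. All estimates below are uniform in $x$ and $q$.

Suppose that $|x|>2K$. Then $\tE[A]=-\tau(x^2-K^2)+o(x^2)$ and the variance of $A$ is $O(x^2)$. Therefore $\tE[A]\le-(\frac34\tau-o(1))x^2$ and
\[
\tE[A^2+4kv+2k\eta v^2]\le(\tau^2+o(1))x^4 .
\]
Since $q^2x^4\le qx^2$ and $\tau^2<\frac32\tau$, we get $\tE[W]\le0$. Jensen's inequality settles this case.

Suppose that $|x|\le2K$. The choice of $\chi$ and $d$ gives
\[
A=d_0+(a+\chi b)(z^2-1)+2\sqrt b\,\bigl(\chi(1-\alpha)-\rho\alpha\bigr)xz .
\]
Thus $\tE[A]=d_0$ and $\tE[A^2]=(1+o(1))(2+4bx^2)$. Also $\tE[v]\le x^2-a+d$. Hence for large $n$, whatever the value of $x$,
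\begin{equation}\label{eq:cancel}
(1-\tau)\tE[A^2]-4k\tE[v]\ge(1-2\tau)(2+4V).
\end{equation}
For $0<p<1$ and $W>-1$, Taylor's theorem gives
\[
(1+W)^p\le1+pW-\half p(1-p)W^2+|W|^3,
\]
because the fourth derivative is negative. Here $\tE|W|^3=\tO(\eta^3)$ and $\tE[W^2]=4q^2\tE[A^2]+\tO(\eta^3)$. With $p=\tau/2$, the coefficient of $q^2$ in the resulting bound is $-\tau/2$ times the left side of (\ref{eq:cancel}). So
\begin{align*}
\tE&\bigl[(1+W)^{\tau/2}\bigr]\\
&\le1+\tau\bigl(qd_0-(1-2\tau)(1+2V)q^2\bigr)+\tO(\eta^3)\\
&\le1+\tau(1-2\tau)\eta^2+\tO(\eta^3)\le e^{\tau(1-\tau)\eta^2},
\end{align*}
where the second inequality is obtained by maximizing over $q$.
\end{proof}

We have $\Psi_0=O(1)$, $G_t^\tau\le\Psi_t^{\tau/2}$ and $n\eta^2=L\to\infty$. The maximal inequality and Jensen's inequality now give, for large $n$,
\begin{equation}\label{eq:Gbound}
\tP\Bigl\{\max_tG_t\le e^{(1-\tau/2)L}\Bigr\}\to1,\qquad \tE[\log G_n]\le L .
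\end{equation}
By (\ref{eq:policy}) and (\ref{eq:G}),
\begin{equation}\label{eq:telescope}
\sum_{i\le n}\log f(y_i)=\log(\sigma_{n+1}^2/\eta)\le\log G_n .
\end{equation}
The conditional mean of $\log f(y_i)$ given the past is at least
\[
\eta\Bigl((1-\tau)\bigl((1-\alpha)^2\bar x_i^2+b\bigr)-1-o(1)\Bigr).
\]
For $|x_i|\le2K$ this follows from (\ref{eq:f}) and the bound $\log(1+t)\ge t-t^2$, valid for $t\ge-\half$. For $|x_i|>2K$ it follows from the case $x_i=0$, since the lower bound in (\ref{eq:f}) increases with $|y|$ and $|x_i+\sqrt b z_i|$ stochastically dominates $|\sqrt b z_i|$. Taking expectations in (\ref{eq:telescope}) and using $L=o(n\eta)$, we obtain
\begin{equation}\label{eq:xbar}
\sum_{i\le n}\tE[\bar x_i^2]\le n\Bigl(\frac{a+\tau b}{1-\tau}+o(1)\Bigr).
\end{equation}
In particular $\sum_i\tE[s_i^2]=O(n)$, so $\sum_is_i^2\le nL$ with probability tending to one. Since $\sigma_i^2\le\eta G_{i-1}$, (\ref{eq:Gbound}) shows that with $\tP$-probability tending to one,
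\begin{equation}\label{eq:admissible}
\|\vr S\|^2\le\sqrt n\,L^{3/2}e^{(1-\tau/2)L}\le\sqrt n\,e^L=\Gamma .
\end{equation}

\subsection{Error analysis}
As in the meta-converse \cite{PPV}, we compare the output with a reference law. Let $Z=\int f(y)^{-1/(2\eta)}dy$ and
\[
Q(\vr Y)=\prod_{i\le n}\frac{f(y_i)^{-1/(2\eta)}}{Z\sigma_i}.
\]
This is a probability density, because $\sigma_i$ is a function of $Y_1^{i-1}$.

For $|y|\le K$ the integrand of $Z$ is $e^{-v/2}(1+\eta v^2/4+\tO(\eta^2))$. For $|y|>K$ we have $f(y)\ge1+\eta y^2/2$. As $K^2\le1/(2\eta)$, the integrand is then at most $(1+y^2/(4K^2))^{-K^2}$, and this range contributes at most $2\pi K(4/5)^{K^2-1}=o(\eta)$. The mean of $v^2$ for standard normal $y$ is $2+d^2$, so
\[
\log\bigl(Z/\sqrt{2\pi}\bigr)\le\half(1-d+\eta)+o(\eta).
\]

Take the $\tP$-density of $\vr Y$ given the message and the common randomness, and let $I$ be the logarithm of its ratio to $Q(\vr Y)$. Then
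\[
I=nC+n\log\frac{Z}{\sqrt{2\pi}}-\frac12\sum_{i\le n}z_i^2+\frac1{2\eta}\sum_{i\le n}\log f(y_i).
\]
By (\ref{eq:Gbound}) and (\ref{eq:telescope}), the last term is at most $L/(2\eta)=n\eta/2$ with probability tending to one. The sum $\sum_iz_i^2$ has mean $n$ and standard deviation $\sqrt{2n}=o(n\eta)$. Therefore $\tP\{I\le I^*\}\to1$, where
\[
I^*=nC-\half nd+(1+\tau)n\eta .
\]
For each value of the common randomness the decoding sets are disjoint, so their $Q$-probabilities sum to at most one. Hence $\tP\{\hat m=m,\ I\le I^*\}\le e^{I^*}/M$.

Suppose that
\begin{equation}\label{eq:toomany}
\log M\ge I^*+\tau n\eta
\end{equation}
for infinitely many $n$, and let $\mathcal E=\{\hat m\ne m,\ \|\vr S\|^2\le\Gamma\}$. By the above and (\ref{eq:admissible}), $\tP(\mathcal E)\to1$ along these $n$. On the other hand $\mathbb P(\mathcal E)\le\epsilon$ by (\ref{eq:error}).

\subsection{Setting the parameters}\label{sec:convpar}
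By passing to subsequences, we may assume that $\ell$ is bounded or that $\ell\to\infty$. In the first case take $\alpha=0$. Then $\tP=\mathbb P$, and (\ref{eq:toomany}) contradicts $\epsilon\le\half$. In the second case take
\[
\alpha=(1-\tau)\sqrt{\frac{2\ell}{n(\rho+\tau)}} .
\]
By the chain rule for divergence and (\ref{eq:xbar}),
\[
D(\tP\|\mathbb P)=\frac{\alpha^2}{2b}\sum_{i\le n}\tE[\bar x_i^2]\le(1-\tau+o(1))\,\ell .
\]
Data processing gives $D(\tP\|\mathbb P)\ge\tP(\mathcal E)\,\ell-\log2$, so (\ref{eq:toomany}) is again impossible. By (\ref{eq:d}), in both cases
\begin{multline*}
nC-\log M\ge(1-o(1))\,na\alpha\\
+\bigl((1-2\tau)\sqrt{1+2V}-1-2\tau-o(1)\bigr)\sqrt{nL}.
\end{multline*}
In the first case $\sqrt{n\ell}=o(\sqrt{nL})$. In the second, $a^2=\rho V$ gives $na\alpha=(1-\tau)\sqrt{2nV\ell\rho/(\rho+\tau)}$. Letting $\tau\to0$ completes the proof of Theorem \ref{thm:main}.

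The ``if'' part of Corollary \ref{cor:range} follows directly. For the other part, suppose that $\log M^*\ge nC-g_n$ with $0<g_n=o(n)$, while $\log\Gamma_n\ne o(n)$. Choose $L'=o(n)$ with $L'\ge\log n$ and $\sqrt{nL'}/g_n\to\infty$. Then $\Gamma_n\ge\sqrt n\,e^{L'}$ for infinitely many $n$. Since $M^*$ is nonincreasing in $\Gamma$, this contradicts the theorem applied to $L'$.

\section{Discussion}
A per-transmission guarantee has a cost which a guarantee in expectation does not. If (\ref{eq:power}) is required only in expectation, the power and error bounds of \cite{LF} give, after rescaling, a back-off of at most $\half\log(\Gamma/\epsilon)+O(1)$. For bounded noise power, $\Gamma=nN^*$, and fixed $\epsilon$, this is $O(\log n)$. Under (\ref{eq:power}) the optimal back-off is asymptotically $\kappa\sqrt{(n/2)\log n}$.

The constant $\kappa$ has an informal interpretation. The energy saved in one channel use is
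\[
\rho S^2-X^2=\bigl((1+\rho)S^2+2XS\bigr)-Y^2 .
\]
Near capacity, with Gaussian noise and unit output power, the first term has variance $2(1+2V)$ and $Y^2$ has variance $2$. Even if the two running sums are perfectly correlated, their difference fluctuates like a random walk with steps of standard deviation $\sqrt2\,\kappa$. The perturbation in (\ref{eq:kernel}) creates this correlation, and the policy (\ref{eq:policy}) exploits the fluctuation that remains. The constant $V$ in the second term of (\ref{eq:main}) is smaller than the Gaussian dispersion $V+a^2/2$ of \cite{PPV,FT}, since the transmit power may follow the fluctuations of the noise energy.

The result has two limitations. First, the scheme uses a random code and an exhaustive search, whereas that of \cite{LF} is linear and needs only $n$ shared bits. We do not know whether a scheme of similar simplicity attains (\ref{eq:main}). Second, although the scheme covers every fixed noise sequence of energy at most $\Gamma$, the converse uses a policy which observes past outputs. Whether the term $\kappa\sqrt{nL}$ can be reduced when only fixed sequences are allowed remains open.

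\end{document}
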